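# Sharp rates for discovering small regions of a parameter space by adaptive mesh refinement

Claude

*Autonomous unpublished manuscript*

## Abstract

The ordered states of a self-organizing system occupy regions of a parameter space, and each query of this space is a costly experiment. Phillips proposed placing the queries by adaptive mesh refinement and proved that they become dense. Here we determine how quickly small regions can be found. For the original scoring function we obtain the sharp waiting time in the Largest Triangle Condition. We also find the exact condition on varying weights that guarantees density for all bounded learning terms. With fixed weights and a bounded number of selected triangles per iteration, that function needs order $r^{-2}$ queries to find all discs of radius $r$, even those centered on a boundary. We then introduce a scoring function based on sets of labels. In every dimension, once a tracked set of regions satisfying an interior ball condition has been encountered, it samples their neighborhood within a constant factor of the optimum for that diagram. Finally, for planar boundaries made of finitely many rectifiable arcs of total length $L$, we give for each $\varepsilon>0$ a search that finds a disc centered at almost any boundary point within $(1+\varepsilon)L/(r\ln 4)$ queries as $r\to0$. The constant $1/\ln 4$ cannot be improved, even if the boundaries are known in advance.

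*Keywords:* phase diagrams, adaptive mesh refinement, query complexity

## 1. Introduction

Small changes to the interactions in a self-assembling system can change the structure that it forms. The resulting diagram of ordered states usually has to be measured one simulation at a time. Its most interesting regions may be small, and they often lie between larger regions.

Phillips [1] proposed covering the parameter space with a mesh, querying its nodes, and refining the elements with the highest scores. The main theorem of [1] states that if the weight given to area stays bounded away from zero, a largest triangle is always refined eventually. The queries therefore become dense. The experiments in [1] suggest more, since a small region on a boundary was found sooner than a larger island. The theorem does not distinguish these two cases.

Here we strengthen that theorem in three ways.

1. We make it sharp. A triangle of area $A$ waits $O((1+\beta)/A)$ iterations, where $\beta$ is the ratio of the learning weights to the area weight. If the ratio at iteration $k$ is $\beta_k$, density is guaranteed for all initial meshes and bounded learning terms exactly when $\liminf\beta_k/k=0$ (Theorem 3.1).
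2. We extend it from the whole space to the neighborhoods of regions, boundaries and junctions. For regions satisfying an interior ball condition, one heuristic samples all these neighborhoods at the optimal order simultaneously (Theorem 3.4). The original score cannot do this with fixed weights (Proposition 3.2).
3. For rectifiable boundaries in the plane, we determine the optimal leading constant for finding a small disc centered at almost any boundary point (Theorem 3.6).

These results differ from earlier work in what they measure. Greedy space-filling designs attain the optimal order of density on a known set, even with a relaxed greedy choice [2], and the first part of Theorem 3.1 is a mesh version of that principle. Active learning theory bounds the cost of estimating boundaries [3, 4] or recovering the labels of a fixed graph [5]. The order $r^{-1}$ for following a planar boundary at resolution $r$ is familiar from that literature. Recent regime-mapping work certifies transition brackets and bounds the misclassified volume by holdout samples [6].

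The closest precedents for our second result are the integral bounds for meshing a known geometry [7] and for certified Lipschitz optimization [8]. We use their counting argument, but our geometry has to be inferred from discrete labels. The closest precedent for the third is the theorem of de Bruijn and Erdős [9], which leads to the constant $1/\ln4$ for a known segment [10, Ch. 6]. To our knowledge, it has not previously been shown that this constant can be approached on an unknown curve from labels alone.

Section 2 describes the searches and Section 3 analyzes them. Section 4 gives examples, and Section 5 concludes.

## 2. A Learning Heuristic

The parameter space is $\Omega=[0,1]^d$. A *diagram* is a function $f$ from $\Omega$ to a set of $m$ labels, with regions $R_a=f^{-1}(a)$. A query at $p$ returns $f(p)$. Distances are Euclidean, and $B(x,r)$ is a closed ball. Queries within a batch are ordered arbitrarily.

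The *discovery time* $D(x,r)$ is the index of the first query in $B(x,r)$ when the search runs on $f$. Suppose a new region containing this ball is painted over $f$. The search behaves identically until it first queries the new region, so it finds that region within $D(x,r)$ queries.

### 2.1. The Additive Scoring Function

In [1], $d=2$ and the mesh consists of triangles. A refinement divides a triangle into four similar triangles or bisects its longest edge. The parts have equal area, and all angles stay bounded below [1, Sec. 2.2]. At iteration $k$ the score has the form

$$\lambda_k(T)=w_k\frac{|T|}{A_{\min}}+b_k(T),\qquad w_k>0,\quad 0\le b_k(T)\le W_k, \tag{1}$$

where $A_{\min}$ is the smallest current area. We put $\beta_k=W_k/w_k$. With label frequencies taken as fractions, the score of [1] has $w_k=w_A$ and $W_k=w_L+w_F+w_{MD}$. We allow arbitrary learning terms $b_k$.

### 2.2. Scoring by Label Sets

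Our first new search uses dyadic cubes, starting from $\Omega$. Its nodes are their corners. Refining a cube $Q$ produces $2^d$ cubes and at most $3^d$ new nodes. We write $h(Q)$ for the diameter of $Q$.

Given a set $S$ of labels and a number $K$, call $Q$ *eligible for* $(S,K)$ if each label of $S$ has been observed within distance $Kh(Q)$ of $Q$. Every cube is eligible when $S$ is empty. The score for $(S,K)$ is the volume of $Q$ if $Q$ is eligible, and zero otherwise.

Fix an integer $q$, for example $q=d+1$. Iteration $k$ proceeds as follows.

1. Let $K$ be twice the largest power of two dividing $k$.
2. For each set $S$ of at most $q$ observed labels, including the empty set, select a largest eligible mesh element, if one exists.
3. Refine the selected elements and query the new nodes.

Each value $K=2,4,8,\dots$ occurs once in every $K$ iterations. An iteration refines at most $M=\sum_{i\le q}\binom mi$ elements.

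### 2.3. Refinement Along Boundaries

Our second search is planar. It estimates boundaries on a relatively coarse mesh and spends nearly all its queries along the estimates.

Fix $0<\varepsilon<1/100$. Choose an integer $N$ large enough that

$$\delta=\frac{\varepsilon^2}{100N},\qquad J=\lceil\log_2(6/\delta)\rceil$$

satisfy $J\le\varepsilon N$.

#### 2.3.1. Spacing

We use Kakutani's splitting procedure [11]. Choose $\alpha\in(1/3,1/2)$ such that $\ln\alpha/\ln(1-\alpha)$ is irrational and

$$H=-\alpha\ln\alpha-(1-\alpha)\ln(1-\alpha)\ge\frac{\ln2}{1+\varepsilon}.$$

For $0<t\le1$, start from the integers and split every gap of length at least $t$ in the ratio $\alpha:(1-\alpha)$, until no such gap remains. Call the resulting set $Z(t)$. It grows as $t$ decreases, and its gaps have lengths in $[t/3,t)$.

#### 2.3.2. Surveys

A *cell of level* $j$ is a half-open dyadic square $Q$ of side $s=2^{-j}$. Let $Q^*$ be the concentric closed square of side $3s$. A *survey* of $Q$ does nothing if $Q^*\not\subset\Omega$. Otherwise it queries the corners of $Q^*$. On each side whose ends have different labels, it performs $J$ bisections, always keeping a half with differently labeled ends. It then *marks* one end of the final interval, whose length is at most $\delta s/2$.

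A survey costs at most $4+4J$ queries. A cell is *mixed* if it has a mark. Its *chords* are the segments of length at least $s$ joining two of its marks. There are at most six.

Each cell also has an *axis* in $\{1,2\}$. The root has axis 1. Any other cell inherits its parent's axis $i$, unless it has a chord whose unit direction $u$ satisfies $|u_i|<1/2$. In that case it takes the other axis. With a fixed rule for the choices above, marks, chords and axes are determined by $f$, whether or not the cell has yet been surveyed.

#### 2.3.3. Stages

Stage $k=0,1,2,\dots$ has two steps.

1. Starting at the root, generate cells down to level $k$ by subdividing those that are mixed or have level less than $k/3$. Survey each generated cell that has not been surveyed before.
2. Let $t$ decrease through $(2^{-k-1}/N,\,2^{-k}/N]$. For each chord of a surveyed level-$k$ cell, let $u$ be its unit direction and $i$ the axis of the cell's ancestor at level $\lfloor k/2\rfloor$. If $|u_i|\ge1/4$, the points of the chord whose $i$th coordinate lies in $Z(|u_i|t)$ are *candidates*. When a candidate first appears in this stage, query it unless an earlier query lies within $\varepsilon t$ of it.

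We call $t$ the *resolution*. Consecutive candidates on a chord are between $t/3$ and $t$ apart, so a chord supplies $O(N)$ candidates during its stage.

## 3. Mathematical Analysis

### 3.1. The Largest Triangle Condition

The Largest Triangle Condition of [1] requires that, at every stage, some triangle of largest area is refined after finitely many further steps. Let $A_k$ be the largest area at the start of iteration $k$.

**Theorem 3.1.** *Suppose each iteration refines a triangle maximizing (1), together with any finite number of other triangles.*

*(i) If $\beta_j\le\beta$ for all $j$, then $A_{k+1}\le2(1+\beta)/k$.*

*(ii) If $\liminf\beta_k/k=0$, then $A_k\to0$. The Largest Triangle Condition holds, and the nodes become dense.*

*(iii) Both statements are sharp when one triangle is refined per iteration, as in [1, Theorem 3.2]. For constant $\beta$ and arbitrarily small $A$, there are an initial mesh and learning terms for which a largest triangle, of area $A$, survives $\lfloor(1+\beta)/(34A)\rfloor$ iterations. If $\liminf\beta_k/k>0$, they can be chosen so that it is never refined.*

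*Proof.* If $T$ scores at least as high as $T'$, then

$$|T|\ge|T'|-\beta_kA_{\min}\ge|T'|-\beta_k|T|. \tag{2}$$

A refinement tree with root area $A\ge a$ has at most $2A/a-1$ vertices of area at least $a$. This is clear if the children of the root have area less than $a$. Otherwise, with $v\in\{2,4\}$ children, induction gives at most $1+v(2A/(va)-1)\le2A/a-1$. Hence the whole forest has at most $2/a$ such vertices.

By (2), the top-scoring triangles of the first $k$ iterations have area at least $A_{k+1}/(1+\beta)$. They are distinct, which proves (i).

At iteration $k$ there are at least $k$ triangles, so $A_{\min}\le1/k$. Suppose $A_k\ge A>0$ for all $k$. Under the hypothesis of (ii), the first inequality in (2) gives infinitely many refined triangles of area at least $A/2$. This contradicts the count above. Thus $A_k\to0$, and the angle bound makes the diameters tend to zero.

For (iii), take $p+1\ge2$ initial triangles of equal area $A$, and distinguish one of them, $T_*$. Set $b_k(T_*)=0$ and $b_k=W_k$ elsewhere. Break ties against $T_*$ and always refine into four. While $T_*$ survives, the other triangles are refined in order of decreasing area. Their areas differ by at most a factor of four, so

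$$A_{\min}\ge\frac{pA}{4(p+3k)}.$$

The triangle $T_*$ is not selected when $k\le p$. For $k>p$ it is not selected if $\beta_k\ge16k/p$, since then $\beta_kA_{\min}\ge A$. For constant $\beta$ it therefore survives while $k\le\max(p,\beta p/16)$, and this maximum is at least $(1+\beta)/(34A)$. If $\liminf\beta_k/k>0$, it survives forever when $p$ is large enough. ∎

The same inequality shows that fixed weights keep the mesh nearly uniform.

**Proposition 3.2.** *Fix the weights and an integer $K'$. Starting from a conforming mesh, let each iteration regularly refine between one and $K'$ top-scoring triangles and remove hanging nodes by longest-edge bisection. Then the first $n$ queries are pairwise at least $cn^{-1/2}$ apart, where $c>0$ depends only on the initial mesh, the weights and $K'$. Consequently, every arc in $\Omega$ has, for large $n$, a point at distance at least $(c/2)n^{-1/2}$ from these queries.*

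*Proof.* By the angle bound, triangles sharing an edge have comparable areas. Hence the $K'$ largest triangles (or all triangles, if there are fewer) have area at least $c_1A_k$. A selected triangle is one of these or scores at least as high as one of them. By (2), its area is at least $c_1A_k/(1+\beta)$.

Removing hanging nodes splits a further edge only if it is a longest edge of a triangle that already has a split edge. Every split edge is therefore at least as long as some edge of a selected triangle. By the angle bound, every new triangle has area at least $c_2A_k$. Since $A_k$ is nonincreasing, all triangles present after iteration $k$ have area at least $c_3A_k$.

If this iteration issues query $n$, it starts with at most $2n$ triangles, so $A_k\ge1/(2n)$. All altitudes are then at least $cn^{-1/2}$, which gives the separation. The open balls of radius $(c/2)n^{-1/2}$ about the queries are disjoint, so they cannot cover a connected set of larger diameter. ∎

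### 3.2. Density Near Every Set of Regions

We use a standard interior ball condition, which allows corners and fractal boundaries.

**Definition 3.3.** A region $R$ of positive diameter is *$\kappa$-plump* if, for every $y\in R$ and $0<s\le\operatorname{diam}R$, the set $R\cap B(y,s)$ contains a ball of radius $\kappa s$. For a set $S$ of labels, put

$$\rho_S(x)=\max_{a\in S}\operatorname{dist}(x,R_a),\qquad I_S(r)=\int_\Omega\frac{dx}{(r+\rho_S(x))^d},$$

with $\rho_\emptyset=0$.

The function $\rho_S$ vanishes where all the regions of $S$ meet.

**Theorem 3.4.** *Let $|S|\le q$, and suppose the regions of $S$ are $\kappa$-plump. The other regions are arbitrary. Let $0<r\le1$ and $0<\eta\le1/2$.*

*(i) Suppose the heuristic of Section 2.2 has observed all labels of $S$ after $n_S$ queries. After at most $n_S+CM\,I_S(r)$ queries, where $C=C(d,\kappa,\eta)$, its query set $P$ satisfies*

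$$\operatorname{dist}(x,P)\le\eta\,(r+\rho_S(x))\quad\text{for all }x\in\Omega. \tag{3}$$

*(ii) Every set $P\subset\Omega$ satisfying (3) has at least $c_dI_S(r)$ points, where $c_d>0$ depends only on $d$.*

For empty $S$, part (i) gives density at the optimal order $n^{-1/d}$ for every diagram. The heuristic is not told $S$, $r$, $\eta$ or $\kappa$, whereas (ii) applies even to a design made with full knowledge of $f$.

*Proof.* Write $g=r+\rho_S$, which is 1-Lipschitz. For (i), we may decrease $\eta$ so that $\eta\le\kappa/2$. Let $K$ be the least power of two with $K\ge1/\eta+4/\kappa$.

If a cube of diameter $h\ge r/K$ is ever eligible for $(S,K)$, then $g\le(2K+1)h$ on it. Write the number $W$ of these cubes as $\sum_Q\int_Q|Q|^{-1}dx$. Summing a geometric series over the cubes containing each point gives

$$W\le2d^{d/2}(2K+1)^dI_S(r).$$

Consider the first $W+1$ iterations that use $K$ and start after all labels of $S$ are known. Each refines one of these $W$ cubes, unless no eligible element has diameter at least $r/K$. Hence one of the iterations starts with no such element. This happens within $(W+2)KM3^d$ queries after query $n_S$. Since $I_S(r)\ge(1+\sqrt d)^{-d}$, this number is at most $CMI_S(r)$.

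We claim that at this moment $h(Q)\le\eta g(x)$ for every element $Q$ and every $x\in Q$. This implies (3). Suppose the claim fails, and take a violating element $Q$ of largest diameter $h$, with $x\in Q$ and $g(x)<h/\eta$. Then $h>\eta r\ge r/K$, so it suffices to show that $Q$ is eligible.

Fix $a\in S$, choose $y\in R_a$ with $|x-y|<h/\eta$, and put $s=4h/\kappa$. If $\operatorname{diam}R_a\le s$, a known node with label $a$ lies in $B(y,s)$. Otherwise $R_a\cap B(y,s)$ contains a ball $B(z,4h)$. Let $Q'$ be an element containing $z$. By the choice of $Q$, either $h(Q')\le h$ or

$$h(Q')\le\eta g(z)\le\eta\,(2h/\eta+s)\le4h.$$

The corners of $Q'$ therefore lie in $B(z,4h)$ and have label $a$. In both cases this label has been observed within $h/\eta+s\le Kh$ of $x$. Thus $Q$ is eligible, a contradiction.

For (ii), suppose $|x-p|\le g(x)/2$. Then $|x-p|\le g(p)$ and $g(x)\ge2g(p)/3$. For fixed $p$, the integral of $g^{-d}$ over all such $x$ is at most $(3/2)^d\omega_d$, where $\omega_d$ is the volume of the unit ball. By (3), these sets cover $\Omega$ as $p$ ranges over $P$. ∎

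### 3.3. The Optimal Constant on Boundaries

**Definition 3.5.** Let $\Gamma\subset[0,1]^2$ be a finite union of simple rectifiable arcs, of total length $L>0$, that meet one another and $\partial\Omega$ only at their endpoints. Let $f$ be constant on each component of $\Omega\setminus\Gamma$. An interior point $x$ of an arc is *regular* if the arclength parametrization has a unit derivative $\tau$ there and the labels on the two sides differ. The diagram is *rectifiable* if almost every point of $\Gamma$, with respect to length, is regular.

The two sides have the following meaning. A unit derivative exists almost everywhere. At such a point, $\Gamma\cap B(x,s)$ lies within $o(s)$ of the tangent line, because the arcs are simple and compact. Removing a strip of width $o(s)$ from the ball therefore leaves two caps, each with a constant label. The definition only asks that the arcs separate different labels.

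**Theorem 3.6.** *Let $f$ be a rectifiable diagram.*

*(i) At every regular point $x$, the search of Section 2.3 satisfies*

$$\limsup_{r\to0}\,rD(x,r)\le(1+C\varepsilon)\frac{L}{\ln4},$$

*where $C$ is an absolute constant.*

*(ii) If any sequence of queries satisfies $\limsup_{r\to0}rD(x,r)\le c$ for almost every $x\in\Gamma$, then $c\ge L/\ln4$.*

Part (ii) holds for each sequence separately. It therefore covers randomized searches and searches that know $\Gamma$.

We need two lemmas. The first is the standard renewal count for Kakutani's procedure.

**Lemma 3.7.** *There is a constant $C_0$, depending on $\varepsilon$ and $\alpha$, such that for all small $t$, every interval $I$ contains at most $(1+\varepsilon)|I|/(Ht)+C_0$ points of $Z(t)$.*

*Proof.* Let $a(y)$ be the number of splits made in a gap of length $e^yt$, and put $v(y)=e^{-y}a(y)$. Then $v=0$ for $y<0$, while for $y\ge0$,

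$$v(y)=e^{-y}+\alpha\,v(y+\ln\alpha)+(1-\alpha)\,v(y+\ln(1-\alpha)).$$

The key renewal theorem [12, Ch. XI] states that the locally bounded solution of $v=z+v*F$ on $[0,\infty)$ tends to $\mu^{-1}\int z$, provided that $z$ is directly Riemann integrable and $F$ is a nonarithmetic probability law on $(0,\infty)$ with mean $\mu$. Here it gives $v(y)\to1/H$.

Thus there is $V\ge1$ such that each gap of length $u\ge Vt$ is divided into at most $(1+\varepsilon)u/(Ht)$ parts. Apply this to the gaps of $Z(3Vt)$ that meet $I$. Each has length at least $Vt$, and their total length is at most $|I|+6Vt$. ∎

Put $\Lambda=N/\varepsilon^2+C_0/\varepsilon$. Call a regular point $x$ *flat from level* $k_0$ if the following hold for every $s=2^{-j}$ with $j\ge k_0$:

- The ball $B(x,3\Lambda s)$ lies in $\Omega$.
- Its intersection with $\Gamma$ lies within $\delta s/2$ of the tangent line.
- The two remaining caps have different labels.

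Every regular point is flat from some level.

**Lemma 3.8.** *Let $x$ be flat from level $k_0$, and let $Q$ be a cell of side $s\le2^{-k_0}$.*

*(a) If $Q^*\subset B(x,3\Lambda s)$, every chord of $Q$ lies within $\delta s$ of the tangent line, and its direction is within $3\delta$ of $\pm\tau$.*

*(b) If $x\in Q$, some chord of $Q$ has a point within $\delta s$ of $x$ and at least $0.9s$ from both of its ends.*

*(c) From level $k_0$ on, the axis $i$ of the cell containing $x$ satisfies $|\tau_i|\ge1/2-3\delta$ and changes at most once.*

*Proof.* A segment with differently labeled ends meets $\Gamma$. Each mark is therefore within $\delta s/2$ of $\Gamma\cap Q^*$, and so within $\delta s$ of the tangent line. Chords have length at least $s$, which proves (a).

For (b), we have $B(x,s)\subset Q^*\subset B(x,3s)$. Choose opposite corners of $Q^*$ that maximize and minimize the signed distance to the tangent line. They lie in different caps. Each of the two boundary paths joining them therefore contains a mark.

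The signed distance is monotone along each path. The part of a path within $\delta s$ of the line is thus connected, and it contains one of the two points where the line meets $\partial Q^*$. On these parts, $|(y-x)\cdot\tau|\ge s\sqrt{1-\delta^2}\ge0.9s$. Hence $(y-x)\cdot\tau$ is at least $0.9s$ on one part and at most $-0.9s$ on the other. The two marks span the required chord.

For (c), a cell containing $x$ has a chord by (b). If it keeps axis $i$, then $|\tau_i|\ge1/2-3\delta$ by (a). If it leaves axis $i$, then $|\tau_i|<1/2+3\delta$. The other component of $\tau$ then exceeds $0.8$ in absolute value, so no further change occurs. ∎

*Proof of Theorem 3.6(i).* All constants in $O(\cdot)$ are absolute. The resolution $t$ is sufficiently small in terms of the diagram and the parameters, and $k$ is its stage. Thus $Nt\le2^{-k}<2Nt$.

*Distance to a query.* Let $x$ be flat from level $k_0$, and let $k\ge3k_0$. By Lemma 3.8(b), the cells containing $x$ are mixed from level $k_0$ on. The one at level $k$ is therefore surveyed. By parts (a) and (c), its chords supply candidates. By part (b), one candidate is within $t/2+\delta2^{-k}$ of $x$. The resolution changes by less than a factor of two during a stage, so this candidate has a query within $2\varepsilon t$. Therefore

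$$\text{at resolution }t,\text{ some query lies within }(1/2+3\varepsilon)t\text{ of }x. \tag{4}$$

It remains to count the queries made up to this moment.

*Surveys and early candidates.* An arc of length $\ell$ meets $Q^*$ for $O(\ell2^j+1)$ cells of level $j$. The number of surveyed cells is thus $O(L2^k)+o(2^k)$. Since $J\le\varepsilon N$, the surveys cost $O(\varepsilon L/t)$.

Resolutions above $t/\varepsilon$ occur only in stages with $2^j<\varepsilon/(Nt)$. Each mixed cell supplies $O(N)$ candidates, so these resolutions also contribute $O(\varepsilon L/t)$ queries.

*Recent candidates.* The remaining queries are made at resolutions in $[t,t/\varepsilon]$. They come from mixed cells with sides between $Nt$ and $\sigma=2Nt/\varepsilon$. Our choice of parameters gives

$$\sigma\le2\varepsilon\Lambda t,\qquad\delta\sigma=\varepsilon t/50,\qquad C_0\le\varepsilon\Lambda. \tag{5}$$

Cut $\Gamma$ into subarcs, called *pieces*, with lengths in $[\Lambda t,2\Lambda t]$. Assign each of these cells to a piece that meets its square $Q^*$. That square is within $3\Lambda t$ of every point of the piece. Summing over levels shows that a piece of length $\ell$ is assigned $O(\ell/t)$ candidates.

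Call a piece *good* if it contains a regular point $x$ with both of the following properties.

1. The point $x$ is flat from level $\lfloor k/3\rfloor$, and the axis of the cells containing it is constant from that level on.
2. Either $\min(|\tau_1|,|\tau_2|)<1/5$, or $x$ is more than $3\Lambda t$ from every grid line of level $\lfloor k/2\rfloor$.

By Lemma 3.8(c), the length of the set where property 1 fails tends to zero. Where property 2 fails, both components of $\tau$ are at least $1/5$ in absolute value, and one coordinate of $x$ lies in a set of measure $O(\Lambda t2^{k/2})=o(1)$. By the area formula, the $i$th coordinate maps arclength on $\{|\tau_i|\ge1/5\}$ to a finite absolutely continuous measure. Hence this second set also has length $o(1)$. The pieces that are not good therefore contribute $o(1/t)$ queries.

*A good piece.* Let the piece have length $\ell$, and fix $x$ as above. A chord assigned to it can supply candidates using axis $i$ only if $|\tau_i|\ge1/4-3\delta\ge1/5$, by Lemma 3.8(a).

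All these chords use the same axis. Under the first alternative in property 2, only one axis qualifies. Under the second, an assigned cell of level $j$ has the same level-$\lfloor j/2\rfloor$ ancestor as $x$. Since $k-j$ is bounded in terms of $\varepsilon$, property 1 applies to all these ancestors.

Call the common axis $i$. The candidates lie within $\delta\sigma$ of the tangent line. Two with the same $i$th coordinate are at most $2\delta\sigma/|\tau_i|<\varepsilon t$ apart, so at most one of them is queried. Their $i$th coordinates belong to $Z((|\tau_i|-3\delta)t)$ and lie in an interval of length at most $|\tau_i|(\ell+10\sigma)+2\delta\sigma$. By Lemma 3.7 and (5), the number queried is at most

$$(1+\varepsilon)\frac{|\tau_i|(\ell+10\sigma)+2\delta\sigma}{H(|\tau_i|-3\delta)t}+C_0\le(1+O(\varepsilon))\frac{\ell}{t\ln2}.$$

Adding all contributions gives at most $(1+O(\varepsilon))L/(t\ln2)$ queries. Taking $r=(1/2+3\varepsilon)t$ in (4) proves (i). ∎

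*Proof of Theorem 3.6(ii).* We reduce to an interval and then use an entropy form of the de Bruijn–Erdős bound, localized at density points.

Replace each query $p$ by a nearest point $p'$ of $\Gamma$. Let $x$ be regular and let $p\to x$. After dilation about $x$ by $1/|p-x|$, the set $\Gamma$ converges locally to its tangent line. Thus $p'$ differs from the orthogonal projection of $p$ on that line by $o(|p-x|)$. The ratio of arc to chord tends to one at $x$, so the arclength from $x$ to $p'$ is at most $(1+o(1))|p-x|$.

Lay the arcs end to end on $[0,L]$. Let $Y_n$ consist of $0$, $L$ and the images of the first $n$ queries. The hypothesis now gives

$$\limsup_{n\to\infty}\,n\operatorname{dist}(y,Y_n)\le c\quad\text{for almost every }y.$$

Fix a small $\eta>0$ and put $h_n=(c+\eta)/n$. For large $n_0$, the closed set

$$E=\{y\in[0,L]:\operatorname{dist}(y,Y_n)\le h_n\text{ for all }n\ge n_0\}$$

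has measure greater than $L-\eta$. By the Lebesgue density theorem, there are a measurable $F\subset E$ with $|F|>L-2\eta$ and an $n_1\ge n_0$ with the following property. For $y\in F$ and $n\ge n_1$, every subinterval of $[y-3h_n,y+3h_n]$ of length $2\eta h_n$ meets $E$.

For $n\ge n_1$, a gap of $Y_n$ containing some $y\in F$ has length at most $2(1+\eta)h_n$. Indeed, $y$ is within $h_n$ of one end, say the left end $z$. If the gap were longer, the interval $(z+h_n,z+(1+2\eta)h_n)$ would miss $E$.

Define

$$\Phi_n=-\int_F\ln\operatorname{dist}(y,Y_n)\,dy.$$

A new point changes $-\ln\operatorname{dist}(y,Y_n)$ only in its own gap, and only increases it. The integral of this function over a whole gap of length $u$ is $u(1-\ln(u/2))$. Splitting the gap in proportions $\theta$ and $1-\theta$ increases that integral by

$$u\,[-\theta\ln\theta-(1-\theta)\ln(1-\theta)]\le u\ln2.$$

Hence $\Phi_{n+1}-\Phi_n\le(1+\eta)h_n\ln4$ for $n\ge n_1$. Since $F\subset E$, summation gives

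$$(L-2\eta)\ln\frac{n}{c+\eta}\le\Phi_n\le(1+\eta)(c+\eta)\ln4\,\ln n+O(1).$$

Divide by $\ln n$, let $n\to\infty$, and then let $\eta\to0$. ∎

The two searches can be run independently, with one query in every $\lceil1/\varepsilon\rceil$ given to the heuristic of Section 2.2. The combined search satisfies Theorem 3.6(i) with a larger absolute constant. It also satisfies Theorem 3.4(i) with the query count multiplied by $\lceil1/\varepsilon\rceil$.

## 4. Examples

### 4.1. Islands, Boundaries and Junctions

Suppose the regions of $S$ are plump, $|S|\le q$, and the set $\{\rho_S\le s\}$ has volume $O(s^{d-\nu})$ for some $0\le\nu\le d$. Split the integral $I_S(r)$ into dyadic ranges of $\rho_S$. Theorem 3.4 with $\eta=1/2$ then gives, uniformly over points with $\rho_S(x)\le r$,

$$D(x,r)=\begin{cases}O(r^{-\nu})&\text{if }\nu>0,\\ O(\ln(1/r))&\text{if }\nu=0,\end{cases}\qquad r\to0.$$

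The exponent $\nu$ need not be an integer. In a planar diagram of polygonal regions, we may take $\nu=2$ for the empty set, $\nu=1$ for two labels and $\nu=0$ for three. The last case holds because the diagram is a cone near each of its finitely many vertices. The combined search therefore has the following simultaneous guarantees.

| Center of the hidden disc | Queries as $r\to0$ |
|---|---|
| Anywhere | $O(r^{-2})$ |
| Regular boundary point | at most $(1+O(\varepsilon))L/(r\ln4)$ |
| Junction of three regions | $O(\ln(1/r))$ |

The first order is optimal because $\Omega$ contains order $r^{-2}$ disjoint discs. The second line is optimal by Theorem 3.6(ii).

The third order is optimal when the position of the junction is unknown. Translate the diagram by a vector drawn uniformly from a small disc. Once its random choices are fixed, a search has fewer than $m^n$ possible locations for its first $n$ queries. Each lies within $r$ of the junction with probability $O(r^2)$. Success with probability $1/2$ therefore requires $n\ge(2\ln(1/r)-O(1))/\ln m$.

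### 4.2. The Five-Region Test Case

The test case in [1, Sec. 4.1] contains an island and a smaller region on a boundary, and every learning search tested there found the smaller region first. Proposition 3.2 shows that, with fixed weights, this advantage is limited to a constant factor in the worst case over positions on the boundary. Scoring by label sets changes the exponent. A disc of area $A$ on a rectifiable boundary between plump regions is found in $O(A^{-1/2})$ queries, compared with order $A^{-1}$ for an island.

## 5. Conclusions

We have determined the sharp rate and the exact weight condition in the density theorem of [1]. Applying the largest-element rule separately to each set of labels extends that theorem to optimal-order sampling wherever plump regions meet. On rectifiable planar boundaries, the cost of learning the curves can be made an arbitrarily small fraction of the search, and the optimal leading constant is $L/\ln4$.

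The results assume noiseless labels. The constant factor in Theorem 3.4 depends on the dimension, the plumpness, the tolerance $\eta$ and the number of label sets. Theorem 3.6 is asymptotic, and the scale at which it takes effect depends on the diagram and the point. We have not tested the new searches numerically, so their performance at small query budgets remains to be studied.
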